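# On Sublinear Entropy Estimation in Linear Density Models: Mixtures, Distances and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropy estimation for a density in a known linear space of dimension $D$, such as a mixture of $D$ known distributions. When the components have disjoint supports, $\Theta(D/\log D)$ samples are necessary and sufficient, fewer than learning requires. We show that this saving holds in every linear model on every sample space, with no separation, smoothness or lower bound on the density. Specifically, we estimate the entropy with error $O(D/(n\log D)+(1+\sigma)/\sqrt n)$, where $\sigma^2$ is the variance of the log-density. We also estimate the total variation distance between two unknown members with error $O(\sqrt{D/(n\log D)})$. These rates match the lower bounds for an alphabet of size $D$. As consequences, we obtain sublinear estimation of mutual information through any known channel, and faster-than-learning estimation of the Bayes error over kernel classes.

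## 1 Introduction

We study how many samples are needed to estimate entropy and statistical distances when the unknown density lies in a known linear space of dimension $D$. The basic example is a mixture of $D$ known distributions with unknown weights. It describes words under a fixed topic model, outputs of a noisy channel, and token embeddings after Gaussian noise is added. Entropy gives the best achievable log-loss on such data, and total variation gives the Bayes error between two sources.

If the components have disjoint supports, the problem reduces to an alphabet of $D$ symbols. Learning the distribution then takes order $D$ samples, yet order $D/\log D$ samples determine its entropy [VV11a, JVHW15, WY16]. This raises the following question.

> *Does the logarithmic saving hold in every linear model of dimension $D$, however its components overlap?*

Existing methods do not answer it. Estimators for finite alphabets count repeated symbols, so their cost grows with the sample space, which here may be infinite. Their continuous counterparts use nonnegative local kernels, and Han et al. [HJWW20] identify nonnegativity as the obstacle to extending them. A general linear model has no locality, and its natural kernels take both signs. The methods that do apply to every linear model learn the density first, which costs order $D$ samples. To our knowledge, no $o(D)$ bound was known.

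We answer the question affirmatively. The method has two parts. (i) We reweight the sample space so that no point has large leverage. This gives pointwise confidence intervals whose total size matches that of a $D$-bin histogram. (ii) On each interval, we replace the integrand by a polynomial and estimate that polynomial without bias. A Poincaré inequality takes the place of independence between bins.

**Table 1: Summary of rates.** Constants and the parametric terms of the first two rows are omitted. Optimality refers to the worst case over models.

| Target | Learn, then plug in | This paper | Optimal |
|---|---|---|---|
| Entropy (Theorem 3.1) | $D/n$ at best | $D/(n\log D)$ | Yes |
| Mutual information, known channel (Corollary 3.1) | $D/n$ | $D/(n\log D)$ | Yes |
| Total variation (Theorem 3.2) | $\sqrt{D/n}$ | $\sqrt{D/(n\log D)}$ | Yes, for $\log n\lesssim\log D$ |
| Total variation, widths $k^{-\alpha}$ (Corollary 4.1) | $n^{-\alpha/(2\alpha+1)}$ | $(n\log n)^{-\alpha/(2\alpha+1)}$ | Not shown here |

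**Contributions.**

- **Entropy Estimation.** We obtain the finite-alphabet rate in every linear model, with absolute constants.
- **Distance Estimation.** We do the same for every Lipschitz integral functional of two unknown densities. For total variation, we also allow the model to be approximate.
- **Minimax Optimality.** We conclude that, up to constants, no linear model of dimension $D$ is harder than $D$ symbols.

**Organization.** Section 2 defines the model. Section 3 treats exact linear models, and Section 4 treats approximate ones. Appendix A discusses related work. Appendices B–D contain the proofs.

**Notations.** Throughout, $D\ge2$ and logarithms are natural. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $n_0$ is a sufficiently large absolute constant. Integrals are taken with respect to the reference measure $\mu$.

## 2 Background and Preliminaries

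### 2.1 Linear Density Models

**Definition 2.1 (Linear Model).** Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space, and let $V\subset L^1(\mu)$ be a known subspace with $\dim V\le D$. The linear model $\mathcal P(V)$ is the set of probability densities in $V$.

Examples include:

- mixtures $\sum_{i\le D}\pi_ig_i$ of known densities $g_i$;
- densities that are polynomials, splines or trigonometric polynomials of a given degree;
- outcome distributions of a fixed quantum measurement on an $r$-dimensional system, with $D=r^2$.

For a density $f$, write $H(f)=-\int f\log f$ and $\sigma_f^2=\operatorname{Var}_{X\sim f}(\log f(X))$.

### 2.2 Finite Alphabets

An alphabet of size $D$ is the case $V=\mathbb R^D$ with counting measure. For $n\gtrsim D/\log D$, the minimax root mean squared errors are
$$
\text{entropy: }\ \Theta\Big(\frac{D}{n\log D}+\frac{\log D}{\sqrt n}\Big),\qquad
\text{total variation: }\ \Theta\Big(\sqrt{\frac{D}{n\log D}}\Big). \tag{2.1}
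$$
The first is due to [WY16, JVHW15]. The second holds for $\log n\lesssim\log D$ and is due to [JHW18]; see also [VV11b]. The lower bounds come from testing between two priors, so they also hold with constant probability.

## 3 Statistical Limits of Linear Models

### 3.1 Entropy Estimation

We compare our estimator with an oracle that can evaluate $\log f$ on held-out data.

**Theorem 3.1 (Entropy in Any Linear Model).** Let $n\ge n_0+\sqrt D$. There is an estimator $\widehat H$ based on i.i.d. samples $X_1,\dots,X_{4n}$ with the following property. For every $f\in\mathcal P(V)$, with probability at least $0.95$,
$$
|\widehat H-H_n^*|\lesssim\frac{D\log n}{n\log^2D},\qquad\text{where}\quad H_n^*=-\frac1n\sum_{i=3n+1}^{4n}\log f(X_i). \tag{3.1}
$$
Consequently, if $\sigma_f<\infty$, then with probability at least $0.9$,
$$
|\widehat H-H(f)|\lesssim\frac{D}{n\log D}+\frac{1+\sigma_f}{\sqrt n}. \tag{3.2}
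$$

*Proof Sketch.* Split the data into four blocks, and let $\lambda\asymp(\log n)/n$.

**Step 1. Flatten the Leverage.** We learn a rough estimate of $f$. Adding mass at most $\lambda D$ to it gives a weight whose projection kernel is bounded by $1/\lambda$.

**Step 2. Localize Each Value.** This kernel gives a confidence interval for each $f(x)$. We obtain a new weight $w$ and radii $\rho$ with $\int\rho^2/w\lesssim\lambda D$.

**Step 3. Estimate Local Polynomials.** The held-out log-loss of $w$ differs from the entropy by $\int f\log(f/w)$. On each interval, we approximate this integrand by a polynomial of degree $m\asymp\log D$, with error $O(\rho^2/(wm^2))$. The total bias is $O(\lambda D/m^2)$. The standard deviation is smaller by a power of $D$.

Appendix C gives the full proof. ∎

**Remark 3.1 (Excess Log-Loss).** Let $g$ be any fixed model. Subtracting $\widehat H$ from the held-out log-loss of $g$ estimates $\mathrm{KL}(f\|g)$. By (3.1), the bound (3.2) holds for this estimate, with $\sigma_f^2$ replaced by the variance of $\log(f/g)$.

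For mutual information, the variance term is bounded automatically.

**Corollary 3.1 (Mutual Information Through a Known Channel).** Let $Y\in\{1,\dots,D\}$ have an unknown law. Given $Y=i$, let $X$ have a known density $g_i$ on an arbitrary space. For $0<\epsilon\le1$, the mutual information $I(Y;X)$ can be estimated within $\epsilon$, with probability $0.9$, from
$$
O\Big(\frac{D}{\epsilon\log D}+\frac{\log^2D}{\epsilon^2}\Big)
$$
samples of $Y$.

### 3.2 Distance Estimation

Call a measurable $\varphi:\mathcal X\times\mathbb R^2\to\mathbb R$ a *Lipschitz integrand* if $\varphi(x,0)=0$ and $|\varphi(x,s)-\varphi(x,s')|\le\|s-s'\|_1$.

**Theorem 3.2 (Lipschitz Functionals).** Let $\varphi$ be a Lipschitz integrand and let $n\ge1$. There is an estimator $\widehat\Phi$, based on $3n$ samples from each of two unknown densities $f_1,f_2\in\mathcal P(V)$, such that with probability at least $0.9$,
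$$
\Big|\widehat\Phi-\int\varphi(x,f_1(x),f_2(x))\Big|\lesssim\sqrt{\frac{D}{n\log D}}.
$$

*Proof Sketch.* We run Steps 1 and 2 for each density and approximate $\varphi$ on the product of the two intervals. Polynomial approximation is more accurate near the ends of an interval. This is what gives the saving when $n<D$. Appendix D gives the full proof. ∎

**Remark 3.2 (Examples).** The integrand $|s_1-s_2|/2$ gives total variation. The integrand $\min\{ps_1,(1-p)s_2\}$ gives the Bayes error with class prior $p$.

### 3.3 Minimax Optimal Estimation

Finite alphabets are linear models with $\sigma_f\lesssim\log D$. For the identity channel, $I(Y;X)=H(Y)$. The lower bounds in (2.1) therefore give the following.

**Corollary 3.2 (Worst-Case Sample Complexity).** Let $D$ be large and let $\epsilon$ be below a small absolute constant. In the worst case over linear models of dimension $D$:

- Estimating entropy, subject to $\sigma_f\lesssim\log D$, takes $\Theta(D/(\epsilon\log D)+\log^2D/\epsilon^2)$ samples. So does estimating mutual information through a known channel with $D$ inputs.
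- For $\epsilon\ge D^{-O(1)}$, estimating total variation takes $\Theta(D/(\epsilon^2\log D))$ samples.

**Remark 3.3 (Learnability Alone Gives No Saving).** Consider the uniform distributions on $\mathbb F_2^k$ and on its hyperplanes. This class has $2^k$ members, so it is learnable from $O(k)$ samples. However, $k-10$ samples from the whole space, or from a random hyperplane, form a uniformly random linearly independent tuple with probability at least $0.99$. The two entropies differ by $\log2$, so entropy estimation also needs $\Omega(k)$ samples.

## 4 Approximate Linear Models

For total variation between bounded densities, the linear space only needs to approximate their difference.

**Theorem 4.1 (Misspecified Models).** Let $\mu$ be a probability measure. Let $V\subset L^2(\mu)$ contain the constants and have dimension at most $D$, and let $n\ge D\lceil100\log D\rceil$. Let $f_1,f_2$ be any densities bounded by a known $\beta\ge1$. There is an estimator based on $2n$ samples from each such that, with probability at least $0.9$,
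$$
|\widehat{\mathrm{TV}}-\mathrm{TV}(f_1,f_2)|\lesssim\sqrt{\frac{\beta D}{n\log D}}+\inf_{h\in V}\|f_1-f_2-h\|_{L^2(\mu)}.
$$

The proof is in Appendix D.3. Taking $D\asymp(n\log n)^{1/(2\alpha+1)}$ gives a nonparametric rate.

**Corollary 4.1 (Kernel Classes).** Let $f_1,f_2\le\beta$. Suppose $f_1-f_2$ lies in a known class whose Kolmogorov $k$-widths in $L^2(\mu)$ are $O(k^{-\alpha})$, with $\alpha>0$. An example is a ball in a reproducing kernel Hilbert space with eigenvalues $O(k^{-2\alpha})$. Then total variation, and hence the balanced Bayes error, can be estimated at rate $(n\log n)^{-\alpha/(2\alpha+1)}$.

**Remark 4.1 (Comparison with Earlier Rates).** This rate is known for the $L^1$ norm over Hölder and Besov balls in white noise [LNS99, HJM20]. Those proofs use local kernels. Corollary 4.1 assumes nothing about the eigenfunctions.

## 5 Discussion and Conclusion

The logarithmic gap between estimating entropy and learning a distribution follows from linearity alone. Three features of a finite alphabet have counterparts in every linear model:

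- A symbol count becomes a weighted projection kernel, averaged over the sample.
- The number of symbols becomes the total leverage, which is at most $D$ for every weight.
- Independence between counts becomes the fact that a projection has norm one.

Repeated observations are not needed. For example, let $g_i$ be uniform on the pairs $\{i,j\}\subset\{1,\dots,D\}$ that contain $i$, and let all mixture weights be $O(1/D)$. A sample of size $O(D/\log D)$ typically contains no pair twice. By Theorem 3.1, it still determines the entropy to constant accuracy.

# Appendix

## A Related Works and Limitations

### A.1 Related Works

**Finite Alphabets.** Paninski [Pan04] showed that $o(D)$ samples suffice for entropy. Valiant and Valiant [VV11a, VV11b] found the order $D/\log D$, and the sharp rates are in [JVHW15, WY16, JHW18]. Hao and Orlitsky [HO19] treat general Lipschitz additive properties.

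We use a scheme developed in [LNS99, CL11, JVHW15, WY16]: localize, approximate by a polynomial, and estimate the polynomial without bias. Bivariate approximation for two unknown distributions appears in [JHW18].

**Densities and Channels.** The closest work is [HJWW20]. It integrates pointwise polynomial estimators over Lipschitz balls, using nonnegative kernels with compact support. Our estimator has the same outer form. The new parts are the data-dependent signed kernels, the confidence band for arbitrary linear spaces, and the variance bound without locality. Plug-in estimation through Gaussian channels is studied in [GGNP20], and estimation by held-out log-loss in [MS20].

**Other Tools.** Lemma C.1 is a regularized form of Lewis's change of density [Lew78]; see also [CP15]. Lemma C.2 combines Cover's volume argument [Cov91] with the progressive mixture estimator [YB99].

### A.2 Limitations

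- Theorem 3.1 requires $f\in V$. Its polynomials are accurate only at nonnegative arguments, and the projection of a density outside $V$ may be negative.
- Optimality holds in the worst case over $V$. A particular model may be easier.
- We bound sample complexity and do not analyze running time.

## B Supplementary Theoretical Background

We use the following published facts.

**(B1) Bernstein Inequalities.** Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with $|\zeta_i|\le b$ and sample mean $\bar\zeta$. Let $y>0$. With probability at least $1-2e^{-y}$,
$$|\bar\zeta-\mathbb E\zeta_1|\le\sqrt{2y\,\mathbb E\zeta_1^2/n}+by/n.$$
Let $S^2=n^{-1}\sum_i\zeta_i^2$. By [AMS09, Theorem 1], with probability at least $1-3e^{-y}$,
$$|\bar\zeta-\mathbb E\zeta_1|\le S\sqrt{2y/n}+6by/n.$$

**(B2) Poisson Processes** [LP17]. Consider a Poisson process with points $Z_i$ and finite intensity measure $\Lambda$. For bounded $g$, we have $\mathbb E\prod_i(1+g(Z_i))=\exp\int g\,d\Lambda$. Every square-integrable statistic $T$ satisfies the Poincaré inequality
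$$\operatorname{Var}T\le\mathbb E\int(\Delta_zT)^2\,\Lambda(dz),$$
where $\Delta_zT$ is the change in $T$ when the point $z$ is added.

**(B3) Polynomial Inequalities** [DL93, Chapter 4]. Let $p$ have degree at most $m$, with $|p|\le1$ on $[-1,1]$. Then $|p'|\le m^2$ on $[-1,1]$, and $|p(z)|\le(2|z|+1)^m$ for all $z\in\mathbb C$.

**(B4) Polynomial Approximation** [DL93, WY16]. For each $m\ge1$, some polynomial of degree at most $m$ is within $O(m^{-2})$ of $s\log s$ on $[0,1]$. There is also a Jackson kernel: an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $m$ and has second moment $O(m^{-2})$.

**(B5) Auerbach's Lemma.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

## C Proof of Theorem 3.1

Set
$$
m=\Big\lceil\frac{\log D}{100}\Big\rceil,\qquad \ell=\lceil100\log n\rceil,\qquad\lambda=\frac\ell n,\qquad\nu=\frac n2,\qquad\gamma=\frac{\lambda D}{m^2}\asymp\frac{D\log n}{n\log^2D}.
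$$
Since $n\ge n_0+\sqrt D$, we have $D\le n^2$, $1/n\le\lambda\le1$ and $16m\le\ell$. Also,
$$
m^4\,14^{4m}\lesssim D^{1/4},\qquad \frac{D^{1/4}}n\lesssim\gamma,\qquad\frac{D^{1/4}\lambda D}{n}\lesssim\gamma^2. \tag{C.1}
$$

A block of $n$ samples simulates a Poisson process of intensity $\nu f$: draw $N\sim\mathrm{Poisson}(\nu)$ and keep $N$ samples. This fails with probability $\mathbb P(N>n)\le2/n$. We analyze the exact process and add $2/n$ to the failure probability.

### C.1 Auxiliary Lemmas

**Step 0: Weights and Kernels.** Fix an Auerbach basis $e=(e_i)$ of $(V,\|\cdot\|_1)$, and put $v=\sum_i|e_i|$. Then $\int v\le D$, and $|h|\le\|h\|_1v$ for all $h\in V$. In particular, every $f\in\mathcal P(V)$ satisfies $0\le f\le v$, ignoring a null set. We discard the points where $v=0$.

A *weight* is an integrable function $w$ with $w\ge cv$ for some $c>0$. The space $V/w=\{h/w:h\in V\}$ then consists of bounded functions. Let $(\xi_i)$ be an orthonormal basis of $V/w$ in $L^2(w\,d\mu)$, and let $\Pi$ be the orthogonal projection onto $V/w$. Define the kernel and the leverage by
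$$K(x,z)=\sum_i\xi_i(x)\xi_i(z),\qquad\kappa(x)=K(x,x)>0.$$
Orthonormality and Cauchy–Schwarz give
$$
\int\kappa w\le D,\qquad\int K(x,z)^2w(z)\,d\mu(z)=\kappa(x),\qquad K(x,z)^2\le\kappa(x)\kappa(z). \tag{C.2}
$$
Moreover,
$$
w(x)\int K(x,z)h(z)\,d\mu(z)=h(x)\quad(h\in V),\qquad\qquad w^2\kappa\le v^2\int w. \tag{C.3}
$$
For the inequality, apply $|h|\le\|h\|_1v$ at the point $x$ to $h=wK(x,\cdot)\in V$. This function has $h(x)=w(x)\kappa(x)$ and $\|h\|_1^2\le\kappa(x)\int w$.

**Step 1: Flatten the Leverage.**

**Lemma C.1 (Leverage Flattening).** Let $g\ge0$ be integrable and let $\eta>0$. There is a weight $w\ge g$ with $\int(w-g)\le\eta D$ and $\kappa\le1/\eta$ everywhere.

*Proof.* For a positive definite matrix $A$, let $w_A=(g^2+e^\top Ae)^{1/2}$. This is a weight. Consider the objective
$$\frac\eta2\log\det A-\int w_A.$$
If $a$ is a top unit eigenvector of $A$, then $\int w_A\ge\|A\|^{1/2}\|a^\top e\|_1\ge(\|A\|/D)^{1/2}$. So the objective tends to $-\infty$ as $\|A\|\to\infty$. It also does so as $\det A\to0$ with $A$ bounded. Hence it has a positive definite maximizer $A$.

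Put $w=w_A$ and $G=\int ee^\top/w$. Near the maximizer, the entries of $ee^\top/w_A$ are bounded by a multiple of $v$, so we may differentiate under the integral. Stationarity gives $A=\eta G^{-1}$. Since $G$ is the Gram matrix of $e/w$ in $L^2(w\,d\mu)$,
$$\kappa=\frac{e^\top G^{-1}e}{w^2}=\frac{w^2-g^2}{\eta w^2}\le\frac1\eta.$$
Finally, $\int(w-g)\le\int(w^2-g^2)/w=\eta\int\kappa w\le\eta D$. ∎

The objective is strictly concave in $A^{1/2}$. The maximizer is therefore unique and depends measurably on $g$.

**Lemma C.2 (Rough Estimate).** From $n$ samples of $f\in\mathcal P(V)$, one can construct $\hat f\in\mathcal P(V)$ with $\mathbb E\,\mathrm{KL}(f\|\hat f)\lesssim\lambda D$.

*Proof.* The set $\mathcal P(V)$ is compact and convex. Put the uniform prior on it, relative to its affine hull. The subset $\frac n{n+1}f+\frac1{n+1}\mathcal P(V)$ has prior mass at least $(n+1)^{-D}$, and each of its members is at least $\frac n{n+1}f$. Hence the marginal density of $n$ samples is at least $e^{-1}(n+1)^{-D}\prod_if(x_i)$.

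Let $\hat f_i$ be the posterior mean density after $i$ samples. The chain rule gives
$$\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(f\|\hat f_i)\le1+D\log(n+1).$$
Take $\hat f=n^{-1}\sum_{i=0}^{n-1}\hat f_i$ and use convexity. ∎

**Step 2: Localize Each Value.**

**Lemma C.3 (Pointwise Confidence Band).** From $2n$ samples of $f\in\mathcal P(V)$, one can construct functions $0\le c\le v$ and $\lambda v\le R\le2v$ such that
$$
\mathbb P\big(|c(x)-f(x)|>tR(x)\big)\le3e^{-t\ell}\quad\text{for every }x\text{ and }t\ge1,\qquad\mathbb E\int\frac{R^2}{c+R}\lesssim\lambda D.
$$

*Proof.* Obtain $\hat f$ from the first block by Lemma C.2. Apply Lemma C.1 with $g=\hat f$ and $\eta=\lambda$. Denote the resulting weight, kernel and leverage by $w_0,K_0,\kappa_0$.

Put $\delta=(\sqrt f-\sqrt{w_0})^2$. We have $\int(\sqrt f-\hat f^{1/2})^2\le\mathrm{KL}(f\|\hat f)$ and $(\sqrt{w_0}-\hat f^{1/2})^2\le w_0-\hat f$. Therefore
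$$\mathbb E\int\delta\lesssim\lambda D. \tag{C.4}$$

Using the second block, let $c(x)$ be $w_0(x)\,n^{-1}\sum_iK_0(x,X_i)$, clipped to $[0,v(x)]$. Define
$$
S(x)^2=\frac1n\sum_iK_0(x,X_i)^2,\qquad R_0=\min\big\{v,\ w_0\sqrt\lambda\,(2S+6\sqrt{\kappa_0})\big\},\qquad R=R_0+\lambda v.
$$

*Coverage.* By (C.3), the unclipped estimate is unbiased for $f(x)$. By (C.2), $|K_0(x,\cdot)|\le\sqrt{\kappa_0(x)/\lambda}$. Clipping does not increase the error and makes it at most $v$. So (B1) with $y=t\ell$ gives
$$\mathbb P\big(|c(x)-f(x)|>tR_0(x)\big)\le3e^{-t\ell}.$$

*Size.* Given the first block, (C.2) shows that $\int w_0S^2$ has mean $\int\kappa_0f$. Since $f\le2w_0+2\delta$ and $\kappa_0\le1/\lambda$, this mean is at most $2D+2\lambda^{-1}\int\delta$. With (C.4), we obtain
$$\mathbb E\int R_0^2/w_0\lesssim\lambda D. \tag{C.5}$$

Write $w=c+R$. Then $R^2/w\le2R_0^2/w+2\lambda v$. We bound $R_0^2/w$ in three cases.

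- If $|c-f|\le R_0$ and $f\ge w_0/4$, then $w\ge f$. Hence $R_0^2/w\le4R_0^2/w_0$.
- If $f<w_0/4$, then $w_0\le4\delta$. Hence $R_0^2/w\le R_0\le R_0^2/w_0+w_0\le R_0^2/w_0+4\delta$.
- If $|c-f|>R_0$, then $R_0^2/w\le v$. This case contributes at most $3e^{-\ell}D\lesssim\lambda D$ in expectation.

Integrating and using (C.4) and (C.5) proves the size bound. ∎

The intervals need not cover $f$ at all points simultaneously, and polynomials grow quickly outside them. The next lemma controls this growth. For $\tau\ge0$, write
$$\Gamma=(7+7\tau)^{2m}.$$
Note that $\Gamma^2\le14^{4m}$ when $\tau\le1$.

**Lemma C.4 (Tail Moment).** Let $L\ge16m$. If $\mathbb P(\tau>t)\le6e^{-tL}$ for all $t\ge1$, then
$$\mathbb E\big[\Gamma^2\mathbf 1\{\tau>1\}\big]\lesssim D^{1/4}e^{-L/2}.$$

*Proof.* Split according to $i<\tau\le i+1$, and use $i+2\le3^i$. The expectation is at most $6\cdot7^{4m}\sum_{i\ge1}(3^{1/4}/e)^{iL}$. Now use $3^{1/4}/e<e^{-1/2}$ and (C.1). ∎

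We state the next two lemmas for $k\in\{1,2\}$ densities, since Appendix D needs $k=2$.

Apply Lemma C.3 to each $f_j\in\mathcal P(V)$, $j\le k$, to obtain $c_j$ and $R_j$. Let $w_j=c_j+R_j$, with kernel $K_j$ and leverage $\kappa_j$. Define
$$
\rho_j=R_j+w_j\sqrt{\lambda\kappa_j},\qquad J_j=[(c_j-\rho_j)_+,\,c_j+\rho_j],\qquad\tau=\max_j\frac{|c_j-f_j|}{R_j},\qquad B=\{x:\tau(x)>1\}.
$$
The function $\tau$ and the set $B$ are used only in the analysis. By (C.3), at every point,
$$
\lambda v\le w_j\le3v,\qquad\rho_j\le4nv,\qquad\kappa_j\le3Dn^2. \tag{C.6}
$$
Outside $B$, we have
$$f_j\in J_j,\qquad f_j\le w_j\le f_j+2\rho_j. \tag{C.7}$$

**Lemma C.5 (Good Event).** With probability at least $0.99$, the following hold for each $j\le k$.

(a) $\int\rho_j^2/w_j\lesssim\lambda D$.

(b) $\int_Bv\,\Gamma^2\le n^{-40}$.

(c) $\int(f_j-w_j)^2/w_j\lesssim\lambda D$ and $\int w_j\lesssim1+\lambda D$.

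(d) With $\beta=2$,
$$\int h^2f_j\le\beta\int h^2w_j\qquad\text{for all }h\in V/w_j. \tag{C.8}$$

*Proof.* By (C.2), $\int\rho_j^2/w_j\le2\int R_j^2/w_j+2\lambda D$. By Lemma C.4 with $L=\ell$, the integral in (b) has mean $O(D^{5/4}n^{-50})=O(n^{-47})$. Lemma C.3 and Markov's inequality now give (a) and (b). We derive the rest from these two.

Outside $B$, $|f_j-w_j|\le2\rho_j$. On $B$, $(f_j-w_j)^2/w_j\le9nv$. This gives the first part of (c). The second follows from $w_j\le2f_j+(f_j-w_j)^2/w_j$.

For (d), use $f_j\le w_j$ outside $B$. On $B$, use $f_j\le v$ and $h^2\le\kappa_j\int h^2w_j$. Together with (C.6) and (b), this gives
$$\int h^2f_j\le(1+3n^4\cdot n^{-40})\int h^2w_j.\qquad∎$$

**Step 3: Estimate Local Polynomials.** In the next lemma, all functions are deterministic, and the densities need not lie in $V$.

**Lemma C.6 (Integrated Polynomial Estimator).** For $j\le k$, let $f_j$ be a density and let $w_j$ be a weight satisfying (C.8) with some $\beta$. Put
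$$F_j(x)=w_j(x)\int K_j(x,z)f_j(z)\,d\mu(z),\qquad F=(F_j)_{j\le k}.$$
Let $c_j$, $\rho_j>0$ and $\tau$ be functions with
$$\rho_j^2\ge m\beta w_j^2\kappa_j/\nu,\qquad|F_j-c_j|\le\tau\rho_j.$$
Let $q_x$ be polynomials in $k$ variables, measurable in $x$, with degree at most $m$ in each variable. Suppose that $|q_x|\le M_0(x)$ and $|\partial_jq_x|\le M_j(x)$ on $\prod_j[c_j(x),c_j(x)+\rho_j(x)]$, and that $\int M_0\Gamma<\infty$.

Then $|q_x(F(x))|\le M_0(x)\Gamma(x)$. Moreover, there is a statistic $T$ of independent Poisson processes with intensities $\nu f_j$, defined using only the weights and the polynomials, such that
$$
\mathbb ET=\int q_x(F(x)),\qquad\operatorname{Var}T\le\frac\beta\nu\sum_{j\le k}\int w_jM_j^2\,\Gamma^2.
$$

*Proof.* *Construction.* Fix $x$, and put $a_j(z)=w_j(x)K_j(x,z)$. This function is bounded. Let $Z_{j,i}$ be the points of the $j$th process. Define a linear map $q\mapsto\widehat q$ by sending the monomial $\prod_js_j^{p_j}$ to
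$$\prod_j\ \nu^{-p_j}\sum_{i_1,\dots,i_{p_j}\text{ distinct}}a_j(Z_{j,i_1})\cdots a_j(Z_{j,i_{p_j}}).$$
Set $T=\int\widehat{q_x}\,d\mu(x)$.

*Pointwise moments.* Let $U_{j,p}$ be the image of $(s_j-F_j(x))^p$ under this map. Its generating function is
$$\sum_{p\ge0}\frac{\theta^p}{p!}U_{j,p}=e^{-\theta F_j(x)}\prod_i\Big(1+\frac{\theta a_j(Z_{j,i})}\nu\Big).$$
By (B2), the product of these functions at $\theta$ and $\theta'$ has mean $\exp(\theta\theta'\omega_j)$, where $\omega_j=\nu^{-1}\int a_j^2f_j$. Comparing coefficients gives
$$\mathbb E\,U_{j,p}U_{j,p'}=\mathbf 1\{p=p'\}\,p!\,\omega_j^p.$$
By (C.8) and (C.2), $\omega_j\le\beta w_j^2\kappa_j/\nu\le\rho_j^2/m$. Hence $p!\,\omega_j^p\le\rho_j^{2p}$ for $p\le m$.

Let $q$ have degree at most $m$ in each variable, and expand it as $\sum_pb_p(s-F)^p$ in multi-index notation. Orthogonality, independence and Parseval's identity give
$$
\mathbb E\widehat q=q(F),\qquad\mathbb E\widehat q^{\,2}\le\sum_pb_p^2\rho^{2p}\le\max\big\{|q(s)|^2:s\in\mathbb C^k,\ |s_j-F_j|=\rho_j\text{ for all }j\big\}.
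$$
Rescale $[c_j,c_j+\rho_j]$ to $[-1,1]$. The circle $|s_j-F_j|=\rho_j$ then lies in the disk of radius $3+2\tau$ about the origin. Applying (B3) in each variable gives
$$\mathbb E\,\widehat{q_x}^{\,2}\le M_0^2\Gamma^2,\qquad\mathbb E\big(\widehat{\partial_jq_x}\big)^2\le M_j^2\Gamma^2.$$
The first bound gives $|q_x(F(x))|\le M_0\Gamma$. It also shows that $T$ is square-integrable, with the stated mean.

*Variance.* We may assume that the claimed bound is finite. Put $g_j(x)=\widehat{\partial_jq_x}$. Adding a point $z$ to the $j$th process changes $\widehat{q_x}$ by $a_j(z)g_j(x)/\nu$, as one checks on monomials. Hence it changes $T$ by
$$\frac1\nu\int K_j(z,x)g_j(x)w_j(x)\,d\mu(x)=\frac{(\Pi_jg_j)(z)}\nu.$$
Regard the $k$ processes as one process on a disjoint union. The Poincaré inequality, (C.8) and $\|\Pi_j\|\le1$ give
$$
\operatorname{Var}T\le\frac1\nu\sum_j\mathbb E\int(\Pi_jg_j)^2f_j\le\frac\beta\nu\sum_j\int w_j\,\mathbb Eg_j^2\le\frac\beta\nu\sum_j\int w_jM_j^2\Gamma^2.\qquad∎
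$$

On the event of Lemma C.5, the functions defined before that lemma satisfy the hypotheses of Lemma C.6 with $\beta=2$. Indeed, $F_j=f_j$ by (C.3), and $\rho_j^2\ge\ell w_j^2\kappa_j/n\ge4mw_j^2\kappa_j/n$.

### C.2 Main Proof of Theorem 3.1

Take $k=1$ and drop the index $j$. Construct $c,w,\rho$ from the first two blocks. Condition on these blocks, and assume the event of Lemma C.5.

**Step A: Decompose the Entropy.** For $s\ge0$, let $\Psi_x(s)=s\log(s/w(x))-s+w(x)$. Then
$$
0\le\Psi_x(s)\le\frac{(s-w)^2}{w},\qquad\int f\log\frac fw=\int\Psi_x(f)+1-\int w. \tag{C.9}
$$

**Step B: Choose the Polynomials.** The interval $J$ has length at least $\rho$ and lies in $[w-2\rho,w+\rho]$. There are two cases.

- If $\rho\le w/4$, put $y=1-s/w$. On $J$, we have $|y|\le2\rho/w\le1/2$ and $\Psi_x(s)=w\sum_{p\ge2}y^p/(p(p-1))$. Let $q_x$ be the truncation at degree $m$. Its error is $O(wy^2/m^2)$.
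- If $\rho>w/4$, then $J\subset[0,5\rho]$. The function $\Psi_x$ is $s\log s$ plus an affine function. Rescaling (B4) gives a polynomial $q_x$ with error $O(\rho/m^2)$.

In both cases,
$$\sup_J|q_x-\Psi_x|\lesssim\frac{\rho^2}{wm^2}. \tag{C.10}$$
By (C.9) and (B3), Lemma C.6 applies with $M_0=O(\rho^2/w)$ and $M_1=O(m^2\rho/w)$. Let $T$ be the resulting statistic, computed from the third block. Note that $\rho^2/w\lesssim n^3v$ by (C.6).

**Step C: Bound the Bias and Variance.** Outside $B$, use (C.10) and Lemma C.5(a). On $B$, use $|q_x(f)|+\Psi_x(f)\lesssim n^3v\Gamma$ and Lemma C.5(b). This gives
$$\Big|\mathbb ET-\int\Psi_x(f)\Big|\lesssim\frac{\lambda D}{m^2}+n^{-37}\lesssim\gamma.$$
The same split, together with (C.1), gives
$$\operatorname{Var}T\lesssim\frac{m^4}n\int\frac{\rho^2}w\Gamma^2\lesssim\frac{m^4}n\big(14^{4m}\lambda D+n^{-37}\big)\lesssim\gamma^2.$$

**Step D: Assemble the Estimator.** Define
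$$\widehat H=-\frac1n\sum_{i=3n+1}^{4n}\log w(X_i)+\int w-1-T.$$
By (C.9),
$$\widehat H-H_n^*=\Big(\frac1n\sum_{i=3n+1}^{4n}\log\frac fw(X_i)-\int f\log\frac fw\Big)+\Big(\int\Psi_x(f)-T\Big).$$
The first bracket has mean zero. Since $u\log^2u\le(u-1)^2$ for $u>0$, Lemma C.5(c) bounds its variance by
$$\frac1n\int\frac{(f-w)^2}w\lesssim\frac{\lambda D}n\lesssim\gamma^2.$$
Chebyshev's inequality, applied to both brackets, proves (3.1).

For (3.2), note that $H_n^*$ has mean $H(f)$ and variance $\sigma_f^2/n$. If $n\le D^3$, then $\gamma\lesssim D/(n\log D)$. Otherwise, $\gamma\lesssim n^{-2/3}\log n\lesssim n^{-1/2}$. ∎

### C.3 Proof of Corollary 3.1

Let $\pi$ be the law of $Y$. For each sample $Y_i$, draw $X_i\sim g_{Y_i}$. The $X_i$ have density $f=\sum_i\pi_ig_i$, which lies in the span of the $g_i$. Put
$$\widehat I=\widehat H+\frac1n\sum_{i=3n+1}^{4n}\log g_{Y_i}(X_i).$$
Then $\widehat I$ equals $\widehat H-H_n^*$ plus an average of $n$ independent copies of $\iota=\log(g_Y(X)/f(X))$. The mean of $\iota$ is $I(Y;X)$.

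Since $\iota\le\log(1/\pi_Y)$, we have $\mathbb P(\iota>\log D+t)\le e^{-t}$. Since $\mathbb Ee^{-\iota}\le1$, we have $\mathbb P(\iota<-t)\le e^{-t}$. Thus $\mathbb E\iota^2\lesssim\log^2D$. By (3.1) and Chebyshev's inequality, the error is $O(D/(n\log D)+\log D/\sqrt n)$ with probability $0.9$. ∎

## D Proofs of Theorems 3.2 and 4.1

### D.1 Auxiliary Lemmas

The first lemma is the classical Jackson–Timan construction.

**Lemma D.1 (Approximation on a Rectangle).** Let $\psi$ be $1$-Lipschitz for the $\ell_1$ norm on $[a_1,b_1]\times[a_2,b_2]$. A fixed linear operator produces a polynomial $q$, of degree at most $m$ in each variable, such that on this rectangle $|q|\le\max|\psi|$, $|\partial_jq|\le2m^2$, and
$$|q(s)-\psi(s)|\lesssim\sum_{j=1}^2\Big(\frac{\sqrt{(s_j-a_j)(b_j-s_j)}}m+\frac{b_j-a_j}{m^2}\Big).$$

*Proof.* Substitute $s_j=a_j+(b_j-a_j)(1-\cos\theta_j)/2$. Convolve in each $\theta_j$ with the Jackson kernel from (B4). The result is an even trigonometric polynomial in each $\theta_j$, and hence a polynomial $q$ in $s$.

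We have $|s_j'|=\sqrt{(s_j-a_j)(b_j-s_j)}$ and $|s_j''|\le b_j-a_j$. Taylor's formula and the second moment of the kernel give the error bound.

Averaging preserves the bound on $|\psi|$. It also keeps the oscillation in the variable $s_j$ at most $b_j-a_j$. Then (B3) gives the derivative bound. ∎

When a suitable weight is already available, $\log D$ can replace $\log n$ in the confidence level. Put $\ell_0=\lceil100\log D\rceil\ge16m$ and $\lambda_0=\ell_0/n$.

**Lemma D.2 (Estimation with Given Weights).** Let $f_1,f_2$ be densities. Let $w_1,w_2$ be known weights with $\int w_j\lesssim1$ and $\kappa_j\le1/\lambda_0$, which satisfy (C.8) with a known $\beta\ge1$. Define $F$ as in Lemma C.6, and let $\varphi$ be a Lipschitz integrand. Then $2n$ samples from each density suffice to estimate $\int\varphi(x,F(x))$ within $O(\sqrt{\beta D/(n\log D)})$, with probability $0.95$, for $n\ge n_0$.

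*Proof.* From the first block of each sample, compute
$$c_j(x)=\frac{w_j(x)}n\sum_iK_j(x,X_{j,i}).$$
Put $\rho_j=3w_j\sqrt{\beta\lambda_0\kappa_j}$ and $\tau=\max_j|c_j-F_j|/\rho_j$. The radii are deterministic. By Cauchy–Schwarz, $\int\rho_j\lesssim\sqrt{\beta\lambda_0D}$.

Each $K_j(x,X_{j,i})$ has second moment at most $\beta\kappa_j(x)$ and is bounded by $\sqrt{\kappa_j(x)/\lambda_0}$. So (B1) gives $\mathbb P(\tau(x)>t)\le4e^{-t\ell_0}$ for $t\ge1$. Lemma C.4 then gives, at every $x$,
$$\mathbb E\big[\Gamma^2\mathbf 1\{\tau>1\}\big]\lesssim1/m. \tag{D.1}$$

Apply Lemma D.1 to $\psi_x(s)=\varphi(x,s)-\varphi(x,c(x))$ on $\prod_j[c_j-\rho_j,c_j+\rho_j]$. Lemma C.6 applies to the resulting polynomials, with $M_0=\rho_1+\rho_2$ and $M_j=2m^2$. Compute $T$ from the second blocks, and output $\int\varphi(x,c(x))+T$.

The pointwise bias $|q_x(F)-\psi_x(F)|$ is $O((\rho_1+\rho_2)/m)$ where $\tau\le1$. It is $O((\rho_1+\rho_2)\Gamma)$ elsewhere. By (D.1), the absolute conditional bias has mean $O(\sqrt{\beta\lambda_0D}/m)$. By (D.1) and (C.1), the conditional variance has mean $O(\beta D^{1/4}/n)$. The expected absolute error is therefore $O(\sqrt{\beta D/(n\log D)})$, and Markov's inequality finishes the proof. ∎

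### D.2 Main Proof of Theorem 3.2

The target is at most $2$ in absolute value. If $n<n_0+\sqrt D$ or $n\le D/\log D$, the estimate $0$ suffices. Otherwise, put $n_1=n_0D^3$ and consider two cases.

**Case 1: $n\le n_1^4$.** Here $\gamma\asymp D/(n\log D)\lesssim1$. Use two blocks of each sample to construct the functions of Lemma C.5 with $k=2$. Condition on these blocks, and assume the event of that lemma.

Apply Lemma D.1 to $\varphi(x,\cdot)$ on $J_1(x)\times J_2(x)$. Lemma C.6 applies with $M_0=O(nv)$ and $M_j=2m^2$. Let $\widehat\Phi=T$, computed from the third blocks.

Write $J_j=[a_j,b_j]$. Outside $B$, the bound $a_j\ge0$ and (C.7) give
$$
(f_j-a_j)(b_j-f_j)\le2\rho_j\min\{f_j,2\rho_j\}\le\frac{8f_j\rho_j^2}{f_j+2\rho_j}\le\frac{8f_j\rho_j^2}{w_j}.
$$
By Cauchy–Schwarz and Lemma C.5(a,c),
$$\int\sqrt{f_j\rho_j^2/w_j}\lesssim\sqrt{\lambda D},\qquad\int\rho_j\lesssim\sqrt{\lambda D}+\lambda D.$$
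On $B$, the pointwise bias is $O(nv\Gamma)$, which Lemma C.5(b) controls. The total bias is therefore
$$O\Big(\frac{\sqrt{\lambda D}}m+\frac{\lambda D}{m^2}+n^{-39}\Big)=O(\sqrt\gamma).$$
By Lemma C.6, Lemma C.5(b,c) and (C.1),
$$\operatorname{Var}T\lesssim\frac{D^{1/4}(1+\lambda D)}n\lesssim\gamma+\gamma^2\lesssim\gamma.$$
Chebyshev's inequality gives the claim.

**Case 2: $n>n_1^4$.** Construct the weights of Lemma C.5 with block size $n_1$. This uses $2n_1\le n$ samples from each density. With probability $0.99$, the weights satisfy (C.8) with $\beta=2$ and have $\int w_j\lesssim1$. By (C.6),
$$\kappa_j\le3Dn_1^2\le n_1^3\le n/\ell_0.$$
Since $F_j=f_j$, Lemma D.2 applied to $2n$ fresh samples gives the claim. ∎

### D.3 Proof of Theorem 4.1

We may assume $n\ge n_0$. Since $V$ contains the constants, $v>0$ almost everywhere. Apply Lemma C.1 with $g\equiv1$ and $\eta=\lambda_0$. The resulting weight satisfies
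$$w\ge1,\qquad\int w\le1+\lambda_0D\le2,\qquad\kappa\le1/\lambda_0.$$
Because $f_j\le\beta\le\beta w$, condition (C.8) holds. Lemma D.2 with $w_1=w_2=w$ therefore estimates $\frac12\|F_1-F_2\|_1$ within $O(\sqrt{\beta D/(n\log D)})$.

It remains to compare $F_1-F_2$ with $f_1-f_2$. Fix $h\in V$ and put $r=f_1-f_2-h$. Since $F_j=w\,\Pi(f_j/w)$ and $\Pi$ fixes $h/w$,
$$(f_1-f_2)-(F_1-F_2)=w\,(\mathrm{Id}-\Pi)(r/w).$$
By Cauchy–Schwarz and $\|\mathrm{Id}-\Pi\|\le1$, the $L^1$ norm of this function is at most
$$\Big(\int w\Big)^{1/2}\Big(\int\frac{r^2}w\Big)^{1/2}\le\sqrt2\,\|r\|_{L^2(\mu)}.$$
Taking the infimum over $h$ proves the theorem. ∎

## References

- [AMS09] J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- [CL11] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
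- [Cov91] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- [CP15] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- [DL93] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
- [GGNP20] Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 2020.
- [HJM20] Y. Han, J. Jiao and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 2020.
- [HJWW20] Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics*, 2020.
- [HO19] Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. *NeurIPS*, 2019.
- [JHW18] J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
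- [JVHW15] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 2015.
- [Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.
- [LNS99] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- [LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- [MS20] D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.
- [Pan04] L. Paninski. Estimating entropy on $m$ bins given fewer than $m$ samples. *IEEE Transactions on Information Theory*, 2004.
- [VV11a] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
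- [VV11b] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.
- [WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
- [YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
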